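# A DIMENSION-FREE NEWTON METHOD FOR THE PROXIMITY OPERATOR OF TRACE LASSO PENALTIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated forward-backward splitting tolerates polynomially decaying errors in the proximal step, but the cost of meeting these tolerances can cancel the acceleration. We remove this loss, up to logarithmic factors, for the trace lasso and for all overlapping sums of Schatten norms $\|A\operatorname{Diag}(x)\|_q$ with $1\le q\le 2$. The inner algorithm is an undamped Newton iteration in the squared variables. After a reduction to positive data, its normalized duality gap at step $n$ is at most $6\sqrt n\,2^{-n/2}$, regardless of the dimension, the matrices and the stepsize. The Newton systems contain dense graph Laplacians, which we precondition by random sampling without forming them. In exact arithmetic, with the singular value decomposition (SVD) as a primitive, a certified approximate proximal point then requires logarithmically many SVDs per term. Its expected cost is within a polylogarithmic factor of one evaluation of the penalty by SVDs. For a smooth convex loss, when a minimizer exists, the nested algorithm therefore has rate $1/k^2$ with a polylogarithmic overhead per iteration.

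**Key words.** accelerated forward-backward splitting, inexact proximity operator, trace lasso, Newton's method, operator concavity, spectral sparsification

**AMS subject classifications.** 90C25, 49M15, 65K10, 47H07, 68W20

## 1. Introduction

Consider the composite problem

$$\min_{x\in\mathbb R^d}\ F(x):=f(x)+g(x) \tag{P}$$

under the following hypotheses.

H1) $f:\mathbb R^d\to\mathbb R$ is convex and differentiable, with an $L$-Lipschitz gradient, $L>0$.

H2) $g(x)=\sum_{i=1}^r\|A_i\operatorname{Diag}(P_ix)\|_{q_i}$ with $1\le q_i\le2$. The matrices $A_i\in\mathbb R^{n_i\times d_i}$ have no zero column. Each row of $P_i\in\{0,1\}^{d_i\times d}$ selects one coordinate, and every coordinate is selected by some $P_i$.

Here $\|\cdot\|_q$ is the Schatten norm, that is, the $\ell_q$ norm of the singular values. The basic example is the *trace lasso* $\|A\operatorname{Diag}(x)\|_1$ of Grave, Obozinski and Bach [8]. For columns of unit length, it equals the $\ell_1$ norm when they are orthogonal and the $\ell_2$ norm when they coincide. This adaptation to correlations motivates its use in regression and subspace clustering [17]. The overlapping group lasso [10] is the special case in which every $A_i$ has a single row.

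No formula is known for the proximity operator of these penalties in general. One can instead use the inexact version of FISTA [2], with $\lambda=1/L$, $\tau_0=1$ and $y_0=x_0$:

$$\left|\begin{aligned}
x_{k+1}&\approx_{\varepsilon_k}\operatorname{prox}_{\lambda g}(y_k-\lambda\nabla f(y_k)),\\
\tau_{k+1}&=\tfrac12\Big(1+\sqrt{1+4\tau_k^2}\Big),\\
y_{k+1}&=x_{k+1}+\frac{\tau_k-1}{\tau_{k+1}}(x_{k+1}-x_k).
\end{aligned}\right. \tag{1.1}$$

The notion of approximation is recalled in Section 2. Villa, Salzo, Baldassarre and Verri [29] proved that (1.1) has rate $1/k^2$ if $\varepsilon_k=O(k^{-a})$ with $a>3/2$. They also counted the inner iterations. With FISTA applied to the dual of each proximal problem, their bound for accuracy $\delta$ in $F$ is $O(\delta^{-2-\gamma})$ for every $\gamma>0$. The outer loop needs only $O(\delta^{-1/2})$ steps. For the trace lasso the discrepancy is expensive, because each inner iteration requires an SVD.

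As observed in [29, Section 6.2], the exponent approaches $1/2$ when the inner method converges faster than every power. We construct such a method for the penalties in H2), with a rate that involves no error bound constant and no nondegeneracy assumption.

### 1.1. Main contributions

The first result is a universal convergence rate (Theorem 4.3). For $y$ with positive entries, we give a Newton iteration with no line search and no tuning parameter whose $n$-th iterate has duality gap at most

$$6\sqrt n\;2^{-n/2}\,\big(g(y)+\|y\|^2/\lambda\big).$$

Arbitrary $y$ reduces to this case. The theorem holds for a convex cone of seminorms that contains those in H2). It follows from a general fact (Theorem 3.1): for a strictly subhomogeneous map that is concave both in its variables and after passing to reciprocals, a Newton step from a supersolution squares a natural relative error, however far from the solution it starts.

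The second result concerns the cost of the steps (Theorem 6.1). Set

$$S=\sum_i n_id_i,\qquad \mathcal C=\sum_i n_id_i\min\{n_i,d_i\},$$

and let $\beta$ be the sum of the Euclidean norms of all columns of all the $A_i$. An *SVD round* computes a thin SVD of every $A_i\operatorname{Diag}(P_ix)$, as one does to evaluate $g(x)$. We charge it the customary cost $O(\mathcal C)$. Arithmetic operations, real powers and random draws are exact and have unit cost. We prove that a proximal point of precision $\varepsilon$ can be computed with

$$O(\Lambda)\ \text{SVD rounds and expected total cost}\ \mathcal C\Lambda^{O(1)},\qquad \Lambda=\log\Big(2+S+\frac{\|y\|+\lambda\beta}{\varepsilon}\Big). \tag{1.2}$$

The algorithm is randomized, but its output is always correct. For one $n\times d$ matrix with $d\ge n$, the cost is $dn^2$ up to logarithms. It is thus nearly linear in the number of variables, although the Newton systems are dense and of order $d$.

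The third result is the global bound (Theorem 6.2). If (P) has a solution, accuracy $\delta$ is reached with $O(\delta^{-1/2})$ gradients of $f$ and $O(\delta^{-1/2}\log(1/\delta))$ SVD rounds. For given $L$ and initial distance to a solution, the penalty enters these counts only through a logarithm. We also compute the dual norm of $g$ with polylogarithmic overhead (Corollary 6.3).

The results do not cover total variation, which is not invariant under sign changes of the coordinates. We do not analyze rounding errors, and we report no experiments.

### 1.2. Related work

Inexact accelerated schemes were analyzed in [25, 29]. For Lipschitz penalties of the form $\omega\circ B$, smoothing [20] and gradient sliding [15] reduce the total number of operations with $B$ to $O(1/\delta)$. This order is optimal for first-order methods when $B$ is arbitrary [23]. Li and Wang [16] recently obtained $O(\delta^{-1/2}\log(1/\delta))$ for conic polyhedral $\omega$, with a constant governed by quadratic growth of the dual problem. The nuclear norm is not polyhedral. Interior point methods [21] do give a logarithmic dependence on the precision for the trace lasso, but their standard bound on the number of Newton systems carries a factor $\sqrt{\min\{n,d\}}$. In [8], the trace lasso is handled by reweighted least squares, and only bounds on its dual norm are given.

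More is known for group norms. Sums of $\ell_\infty$ norms lead to network flows [19]. Sums of Euclidean group norms can be expressed through convex functions of two variables, which relates them to generalized flows [11, 28]. We know of no such representation for the trace lasso, and our concern is with matrices $A_i$ of arbitrary rank.

Monotonicity of Newton's method for concave order-preserving maps is classical [22], and part (i) of Theorem 3.1 is an instance of it. Quantitative results for monotone polynomial systems appear in [5, 6], and the plain iteration of positive concave maps is studied in [24]. Polylogarithmic iteration counts for well-conditioned matrix scaling were obtained with box-constrained Newton steps [1, 4], and a related result holds for Lewis weights [7]. The closest work is that of Jambulapati, Li and Tian [9] on radial isotropic position. They also meet a dense Laplacian Hessian, and they sparsify it from matrix-vector products with a subpolynomial overhead. We use an explicit factorization of its weights instead.

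Several tools are borrowed. The reciprocal transform in Section 2 is the adjoint operation of Kubo and Ando [13]. For $q=1$, the comparison in Lemma 5.1 is the inequality between quantum Fisher information and skew information [18]. Lemma 5.3 combines resistance sampling [26], a decreasing diagonal regularization [12], and sampling through sketches in the spirit of [30].

### 1.3. Outline of the paper

Section 2 describes admissible proximal points and the class of penalties. Section 3 proves the general result on Newton's method. Section 4 derives the inner algorithm and its rate, and Section 5 deals with its linear systems. Section 6 bounds the cost of the nested algorithm.

## 2. Inexact proximal points of absolute seminorms

Products, quotients, powers, minima and inequalities of vectors are taken componentwise. A scalar that is added to or compared with a vector stands for a constant vector. We write $\mathbb R^d_{++}$ for the open positive orthant and $e_j$ for the coordinate vectors. A *Laplacian* is a symmetric matrix with nonpositive off-diagonal entries and zero row sums. Such a matrix is positive semidefinite.

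### 2.1. Admissible approximations

A seminorm $g$ is *absolute* if $g(x)=g(|x|)$. It is then nondecreasing on $\mathbb R^d_+$. The set $K=\partial g(0)$ is solid: if $|v|\le|v'|$ and $v'\in K$, then $v\in K$. Moreover, $|v_j|\le g(e_j)$ for $v\in K$. Wherever $g$ is differentiable, $\nabla g(x)\in K$ and $\langle x,\nabla g(x)\rangle=g(x)$.

Following [29, Definition 2.1], we write $z\approx_\varepsilon\operatorname{prox}_{\lambda g}(y)$ if $(y-z)/\lambda$ belongs to the $\varepsilon^2/(2\lambda)$-subdifferential of $g$ at $z$. Since $g^*$ is the indicator function of $K$, this means

$$y-z\in\lambda K\quad\text{and}\quad \Gamma_y(z):=\lambda g(z)-\langle z,y-z\rangle\le\frac{\varepsilon^2}{2}. \tag{2.1}$$

When the inclusion holds, $\Gamma_y(z)/\lambda$ is the duality gap of the proximal problem at the pair $(z,(y-z)/\lambda)$. The next lemma allows us to assume $y>0$.

**Lemma 2.1.** *Let $y\in\mathbb R^d$, $\nu>0$ and $\hat y=|y|+\nu$. Suppose that $0\le x\le\hat y$ and $\hat y-x\in\lambda K$. Then $z=\operatorname{sign}(y)\max\{x-\nu,0\}$ satisfies*

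$$y-z\in\lambda K,\qquad \Gamma_y(z)\le\Gamma_{\hat y}(x)+\nu\lambda\sum_jg(e_j).$$

*Proof.* We have $|y-z|=\min\{|y|,\hat y-x\}$, so the inclusion follows from solidity. Also $g(z)\le g(x)$, and

$$\langle z,y-z\rangle=\langle\max\{x-\nu,0\},\hat y-x\rangle\ge\langle x,\hat y-x\rangle-\nu\sum_j(\hat y_j-x_j).$$

Finally, $\hat y_j-x_j\le\lambda g(e_j)$. ∎

### 2.2. Doubly concave functions

**Definition 2.2.** *A $C^1$ function $\varphi:\mathbb R^d_{++}\to(0,\infty)$ is* doubly concave *if both $\varphi$ and $\varphi^\sharp(t):=1/\varphi(1/t)$ are concave.*

**Lemma 2.3.** *Doubly concave functions are nondecreasing. They include the coordinates and the positive constants. They are closed under positive multiples, substitutions $t\mapsto wt$ with $w\in\mathbb R^d_{++}$, sums, harmonic sums $(1/\varphi+1/\psi)^{-1}$, and weighted geometric means.*

*Proof.* A positive concave function on a half-line is nondecreasing. The assertions on coordinates, constants and scalings are immediate. Sums, harmonic sums and geometric means are concave nondecreasing functions of their positive arguments, so they preserve concavity. The operation $\sharp$ exchanges the first two and commutes with the third. ∎

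The class also contains power means of matrices that need not commute.

**Lemma 2.4.** *Let $M_1,\dots,M_d$ and $C\ne0$ be positive semidefinite, with $\sum_jM_j\succ0$. Set $M(t)=\sum_jt_jM_j$. For $0<|\gamma|\le1$, the function*

$$\varphi_{C,\gamma}(t)=\big(\operatorname{tr}CM(t)^\gamma\big)^{1/\gamma}$$

*is doubly concave.*

*Proof.* On positive definite matrices, $Z\mapsto Z^\gamma$ is operator increasing and concave for $0<\gamma\le1$. It is operator decreasing and convex for $-1\le\gamma<0$ [3, Chapter V]. In both cases $\Phi_\gamma(Z)=(\operatorname{tr}CZ^\gamma)^{1/\gamma}$ is nondecreasing and has convex superlevel sets. Being positive and homogeneous of degree one, it is concave. Hence $\varphi_{C,\gamma}=\Phi_\gamma\circ M$ is concave.

Next, $\varphi_{C,\gamma}^\sharp(t)=\Phi_{-\gamma}(M(1/t)^{-1})$. The least-squares identity

$$\langle v,M(1/t)^{-1}v\rangle=\min\Big\{\sum_jt_j\|w_j\|^2:\ \sum_jM_j^{1/2}w_j=v\Big\}$$

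shows that $t\mapsto M(1/t)^{-1}$ is operator concave. Its composition with $\Phi_{-\gamma}$ is therefore concave. ∎

### 2.3. The class of penalties

**Definition 2.5.** *Let $p\ge1$. An absolute seminorm $g$ is* $p$-regular *if it is $C^2$ on $\mathbb R^d_{++}$ and, for every $j$, either $\partial_jg$ vanishes there, or it is positive there and*

$$t\mapsto t_j/\partial_jg(t^{1/p}) \tag{2.2}$$

*is doubly concave.*

We denote the scaled Hessian by $H(x)=\operatorname{Diag}(x)\nabla^2g(x)\operatorname{Diag}(x)$.

**Proposition 2.6.** *The $p$-regular seminorms form a convex cone, and their scaled Hessians are Laplacians. For $1\le q\le p$ and positive semidefinite $M_1,\dots,M_d$, this cone contains*

$$g(x)=\Big(\operatorname{tr}\Big(\sum_j|x_j|^pM_j\Big)^{q/p}\Big)^{1/q}. \tag{2.3}$$

*In particular, every penalty satisfying H2) is $2$-regular.*

*Proof.* Adding seminorms amounts to taking harmonic sums of the functions (2.2), which gives the cone property. These functions are nondecreasing, so $\partial_l\partial_jg\le0$ for $l\ne j$. Homogeneity gives $\nabla^2g(x)x=0$. Thus $H(x)$ is a Laplacian. This argument does not use convexity of $g$.

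For (2.3), we may discard the case $g=0$ and restrict all matrices to the range of $\sum_jM_j$. If $M_j=0$, then $\partial_jg=0$. Otherwise, with $t=x^p$ and $\gamma=1-q/p$,

$$\partial_jg(x)=g(x)^{1-q}\,x_j^{p-1}\operatorname{tr}\big(M_jM(t)^{-\gamma}\big).$$

It follows that

$$\frac{t_j}{\partial_jg(x)}=t_j^{1/p}\ \varphi_{I,q/p}(t)^{(q-1)/p}\ \varphi_{M_j,-\gamma}(t)^{\gamma},$$

where the last factor is read as $1/\operatorname{tr}M_j$ if $\gamma=0$. The three exponents are nonnegative and sum to one. By Lemmas 2.3 and 2.4, this function is doubly concave.

Consequently $H(x)$ is a Laplacian, so $g$ is convex and nondecreasing on $\mathbb R^d_{++}$. By continuity and $g(x)=g(|x|)$, it is a seminorm.

Finally, $\|A\operatorname{Diag}(Px)\|_q$ has the form (2.3) with $p=2$. One takes for $M_j$ the sum of $aa^\top$ over the columns $a$ of $A$ that are multiplied by $x_j$. ∎

## 3. Newton's method for doubly concave maps

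Let $T:\mathbb R^d_{++}\to\mathbb R^d_{++}$. We call $t$ a *supersolution* if $T(t)\le t$. The Newton point $\mathcal N(t)$ for the fixed point equation is the solution $s$ of

$$s=T(t)+T'(t)(s-t). \tag{3.1}$$

**Theorem 3.1.** *Suppose that the components of $T$ are doubly concave and that $T'(t)t<T(t)$ on $\mathbb R^d_{++}$. Let $t$ be a supersolution.*

(i) *The matrix $I-T'(t)$ has an entrywise nonnegative inverse, $0<\mathcal N(t)\le t$, and $\mathcal N(t)$ is a supersolution.*

(ii) *For every supersolution $\bar t$ and every $a\in(0,1]$,*

$$at\le\bar t\quad\Longrightarrow\quad a(2-a)\,\mathcal N(t)\le\bar t.$$

*Proof.* Set

$$c=T(t)/t,\qquad E=\operatorname{Diag}(T(t))^{-1}T'(t)\operatorname{Diag}(t),\qquad b=\mathbf 1-E\mathbf 1.$$

Then $0<c\le1$, $E\ge0$ and $b>0$. With $s=tu$, equation (3.1) becomes

$$u=c\,(b+Eu). \tag{3.2}$$

The matrix $\operatorname{Diag}(c)E=\operatorname{Diag}(t)^{-1}T'(t)\operatorname{Diag}(t)$ is nonnegative, and its row sums are less than one. Its Neumann series proves the assertion on the inverse. It also shows that the solution of (3.2) is positive and obeys the comparison principle

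$$v\ge c\,(b+Ev)\quad\Longrightarrow\quad u\le v. \tag{3.3}$$

Taking $v=\mathbf 1$ gives $u\le1$. Concavity and (3.1) give $T(s)\le s$. This proves (i).

For (ii), put $w=t/\bar t$, so that $aw\le1$. The function

$$\zeta\mapsto T_j(t)/T_j(t/\zeta)=T_j(t)\,T_j^\sharp(\zeta/t)$$

is concave. At $\zeta=\mathbf 1$ its value is one and its gradient is the $j$-th row of $E$. Its tangent inequality at $\zeta=w$, together with $T(\bar t)\le\bar t$, yields

$$b+Ew\ \ge\ T(t)/T(\bar t)\ \ge\ cw.$$

Now take $v=(2-aw)/(2-a)$. Then

$$c\,(b+Ev)=c\,\frac{2-a(b+Ew)}{2-a}\le\frac{2c-ac^2w}{2-a}\le v.$$

The last inequality holds because

$$(2-aw)-(2c-ac^2w)=(1-c)\big(2-(1+c)aw\big)\ge0.$$

By (3.3), $u\le v$. Therefore

$$a(2-a)\,\mathcal N(t)/\bar t=a(2-a)\,wu\le aw(2-aw)\le1.\qquad∎$$

Since $1-a(2-a)=(1-a)^2$, the Newton iterates from a supersolution $t_0$ with $at_0\le\bar t$ satisfy

$$\big(1-(1-a)^{2^n}\big)\,t_n\le\bar t. \tag{3.4}$$

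**Remark 1.** The reference point $\bar t$ need not be a fixed point, and $T$ need not have one in $\mathbb R^d_{++}$. This matters below, because proximal points usually have zero coordinates and $g$ can be nonsmooth there.

## 4. Derivation of the inner algorithm

Throughout this section, $g$ is $p$-regular, $\lambda>0$ and $y\in\mathbb R^d_{++}$. We set $\Delta=\|y\|^2+\lambda g(y)$.

### 4.1. A fixed point formulation

To $t\in\mathbb R^d_{++}$ we associate

$$x=y\,t^{1/p},\qquad h=x+\lambda\nabla g(x).$$

The point $x$ equals $\operatorname{prox}_{\lambda g}(y)$ exactly when $h=y$. For $0\le\theta<1$, define

$$T_\theta(t)=\theta+(1-\theta)\frac{ty}{h},\qquad \mathcal S_\theta=\{t\in(0,1]^d:\ T_\theta(t)\le t\}.$$

The Newton systems will be expressed through

$$\kappa=\frac{p\,xh}{(1-\theta)T_0(t)},\qquad D=x^2+\kappa\big(t-(1-\theta)T_0(t)\big),\qquad Q=\lambda H(x)+\operatorname{Diag}(D). \tag{4.1}$$

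**Lemma 4.1.** *The map $T_\theta$ satisfies the hypotheses of Theorem 3.1, and the following statements hold.*

(i) *For all $u\in\mathbb R^d$,*

$$\operatorname{res}(u):=tu-T_\theta(t)-T_\theta'(t)(tu-t)=\frac{Qu-x^2-\theta\kappa}{\kappa}. \tag{4.2}$$

(ii) *We have $\mathbf 1\in\mathcal S_\theta\subseteq\mathcal S_0$. On $\mathcal S_\theta$, the inequalities $t\ge\theta$, $D\ge\theta\kappa$ and $xh\le\kappa$ hold.*

(iii) *If $t\in\mathcal S_0$, then $h\ge y$, $y-x\in\lambda K$, and $\Gamma_y(x)\le\Gamma_y(x')$ for every $x'\ge x$.*

*Proof.* The reciprocal of the $j$-th component of $T_0$ is

$$\frac1{t_j^{1-1/p}}+\frac{\lambda}{y_j}\,\frac{\partial_jg(yt^{1/p})}{t_j}.$$

By Definition 2.5 and Lemma 2.3, the components of $T_0$, and hence those of $T_\theta$, are doubly concave. Differentiation gives

$$T_\theta'(t)(tw)=(1-\theta)T_0(t)\,w-\frac{x^2w+\lambda H(x)w}{\kappa}.$$

Taking $w=u-\mathbf 1$ and using $H(x)\mathbf 1=0$ proves (4.2). At $u=0$, this identity reads $T_\theta(t)-T_\theta'(t)t=\theta+x^2/\kappa>0$.

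At $t=\mathbf 1$ we have $h\ge y$, so $T_\theta(\mathbf 1)\le1$. By monotonicity, $T_0\le T_\theta\le1$ on $(0,1]^d$. Together with (4.1), this gives (ii).

For $t\in\mathcal S_0$, the inequality $T_0(t)\le t$ means $h\ge y$. Thus $0\le y-x\le\lambda\nabla g(x)$, and $y-x\in\lambda K$. Finally, $\Gamma_y$ is convex and $\nabla\Gamma_y(x)=x+h-y\ge0$. This proves (iii). ∎

The next lemma supplies a reference point for Theorem 3.1.

**Lemma 4.2.** *For each $\theta\in(0,1)$ there is $\bar t\in\mathcal S_\theta$ with the following property. If $t\in\mathcal S_0$, $0\le\delta\le1/2$ and $(1-\delta)t\le\bar t$, then*

$$\Gamma_y(yt^{1/p})\le(2\theta^{1/p}+4\delta)\Delta.$$

*Proof.* The iterates of $T_\theta$ starting from $\mathbf 1$ decrease and stay above $\theta$. They converge to a fixed point $\bar t\in\mathcal S_\theta$. Let $\bar x,\bar h$ be associated with $\bar t$, and put $b=1-y/\bar h\in[0,1)^d$. The fixed point equation gives

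$$\bar t\,b=\theta\,\frac{1-\bar t}{1-\theta}\le\theta,\qquad\text{hence}\qquad \bar t^{1/p}b\le(\bar tb)^{1/p}\le\theta^{1/p}.$$

Using $\bar x\le y$ and $\nabla g(\bar x)\in K$, we obtain

$$\Gamma_y(\bar x)=\langle\bar x,\bar h-y\rangle=\langle y\,\bar t^{1/p}b,\bar h\rangle\le\theta^{1/p}\langle y,\bar h\rangle\le\theta^{1/p}\Delta.$$

Let $c=1/(1-\delta)\in[1,2]$. Then $yt^{1/p}\le c\bar x$, and Lemma 4.1(iii) gives

$$\Gamma_y(yt^{1/p})\le\Gamma_y(c\bar x)=c\,\Gamma_y(\bar x)+c(c-1)\|\bar x\|^2\le(2\theta^{1/p}+4\delta)\Delta.\qquad∎$$

### 4.2. The algorithm and its rate

By (4.2), Newton's method for $T_0$, started from $\mathbf 1$, takes the following form in the original variables. Set $z_0=y$ and iterate

$$\left|\begin{aligned}
h_n&=z_n+\lambda\nabla g(z_n),\\
u_n&=\Big(\lambda H(z_n)+\operatorname{Diag}\big(z_n^2+p\,z_nh_n(h_n/y-1)\big)\Big)^{-1}z_n^2,\\
z_{n+1}&=z_n\,u_n^{1/p}.
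\end{aligned}\right. \tag{4.3}$$

**Theorem 4.3.** *Let $g$ be $p$-regular, $\lambda>0$ and $y>0$. The sequence (4.3) is well defined, positive and nonincreasing. For every $n\ge1$,*

$$y-z_n\in\lambda K,\qquad \Gamma_y(z_n)\le6\Big(\frac n{2^n}\Big)^{1/p}\big(\|y\|^2+\lambda g(y)\big).$$

*Proof.* By Theorem 3.1(i), the points $t_n=(z_n/y)^p$ decrease and remain in $\mathcal S_0$. The inclusion follows from Lemma 4.1(iii).

Fix $n$, put $\theta=n2^{-n}$, and take $\bar t$ from Lemma 4.2. It is a supersolution of $T_0$, and $\theta t_0\le\bar t$. By (3.4), we have $(1-\delta)t_n\le\bar t$ with

$$\delta=(1-\theta)^{2^n}\le e^{-n}\le\min\{1/2,\theta^{1/p}\}.$$

Lemma 4.2 gives the bound. ∎

**Remark 2.** The convergence of (4.3) need not be superlinear. For $d=1$, $g(x)=|x|$ and $y=\lambda=1$, one has $\Gamma_y(z_n)=z_n^2$ and $u_n\to1/(1+p)$.

### 4.3. Approximate linear solves

To allow errors in the linear systems, we work with $T_\theta$ for a small $\theta>0$. Starting from $t_0=\mathbf 1$, form (4.1) and (4.2) at $t=t_n$, and choose any $u_n$ that passes the test below:

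$$0\le\operatorname{res}(u_n)\le\theta^2,\qquad t_{n+1}=t_n\min\{u_n,1\}. \tag{4.4}$$

The test costs one multiplication by $Q$. We write $\|v\|_Q^2=\langle v,Qv\rangle$.

**Theorem 4.4.** *Let $g$ be $p$-regular, $y>0$ and $0<\theta\le1/8$. The iterates (4.4) belong to $\mathcal S_\theta$, and $z_n=yt_n^{1/p}$ satisfies*

$$y-z_n\in\lambda K,\qquad\Gamma_y(z_n)\le14\,\theta^{1/p}\Delta\qquad\text{for all }n\ge4\log_2(1/\theta).$$

*Moreover, let $v=Q^{-1}\big(x^2+(\theta+\theta^2/2)\kappa\big)$. A vector $u$ passes the test whenever*

$$\|u-v\|_Q\le\frac{\theta^{5/2}}{4\chi\sqrt d}\,\|v\|_Q,\qquad \chi:=\frac{\max_j(y_j+\lambda g(e_j))}{\min_jy_j}. \tag{4.5}$$

*Proof.* Let $t\in\mathcal S_\theta$. By (4.2),

$$Q=\operatorname{Diag}(\kappa)\,(I-T_\theta'(t))\operatorname{Diag}(t).$$

Hence $Q^{-1}\ge0$ entrywise and $Q_{jj}\le\kappa_j$. The exact Newton point is $tu^*$, where $u^*=Q^{-1}(x^2+\theta\kappa)\in(0,1]^d$. If $u$ passes the test, then

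$$0\le u-u^*=Q^{-1}(\kappa\operatorname{res}(u))\le\theta\,Q^{-1}(\theta\kappa)\le\theta u^*. \tag{4.6}$$

Thus $tu>0$, and concavity gives $T_\theta(tu)\le tu-\operatorname{res}(u)\le tu$. The minimum of two supersolutions of a nondecreasing map is a supersolution. By induction, $t_{n+1}\in\mathcal S_\theta$ and $t_{n+1}\le(1+\theta)\mathcal N(t_n)$.

Take $\bar t$ from Lemma 4.2. Theorem 3.1(ii) yields $a_nt_n\le\bar t$, where

$$a_0=\theta,\qquad a_{n+1}=\frac{a_n(2-a_n)}{1+\theta}.$$

While $a_n\le1/2$, we have $a_{n+1}\ge4a_n/3$. So $a_n$ reaches $1/2$ within $3\log_2(1/\theta)$ steps. From then on, $\delta_n=1-a_n$ satisfies

$$\delta_{n+1}\le\theta+\delta_n^2\le\theta+\delta_n/2\le1/2.$$

Therefore $\delta_n\le3\theta$ for $n\ge4\log_2(1/\theta)$. Lemmas 4.1(iii) and 4.2 give the first assertion.

For the second, note that $\operatorname{res}(v)=\theta^2/2$. By (4.6), $0<v\le2$. Since $x^2\le xh\le\kappa$, we also have $0<Qv\le2\kappa$. Thus $\|v\|_Q^2\le4\sum_l\kappa_l$. Moreover,

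$$\kappa_j=\frac{p\,t_j^{1/p-1}h_j^2}{1-\theta},\qquad \theta\le t_j\le1,\qquad y_j\le h_j\le y_j+\lambda g(e_j),$$

so $\kappa_l/\kappa_j\le\chi^2/\theta$ for all $j,l$. The Cauchy–Schwarz inequality and (4.5) now give

$$\Big|\operatorname{res}(u)_j-\frac{\theta^2}2\Big|=\frac{|(Q(u-v))_j|}{\kappa_j}\le\frac{\|u-v\|_Q}{\sqrt{\kappa_j}}\le\frac{\theta^2}2.\qquad∎$$

## 5. Solving the Newton systems

For the penalties in H2), writing down $Q$ can cost much more than an SVD round. We show how to apply and precondition $Q$ without doing so. For a symmetric matrix $W$, let $\mathcal L(W)$ be the Laplacian with edge weights $W_{jl}^2$:

$$\langle u,\mathcal L(W)u\rangle=\frac12\sum_{j,l}W_{jl}^2(u_j-u_l)^2=\frac12\|\operatorname{Diag}(u)W-W\operatorname{Diag}(u)\|_F^2. \tag{5.1}$$

### 5.1. The Hessian of one term

Let $g(x)=\|A\operatorname{Diag}(x)\|_q$ on $\mathbb R^m$, with $A\ne0$ and $1\le q\le2$. Fix $x>0$. Let $\Sigma=\operatorname{Diag}(\sigma_1,\dots,\sigma_k)$ contain the positive singular values of $A\operatorname{Diag}(x)$, and let $V\in\mathbb R^{m\times k}$ contain the corresponding right singular vectors. Define

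$$\phi=\operatorname{tr}\Sigma^q,\qquad W=V\Sigma^{q/2}V^\top,\qquad s=\operatorname{diag}(W^2),\qquad W'=\phi^{-1/2}\sqrt s\,\sqrt s^{\,\top}.$$

Let $\mu_{ab}$ be the average of $w^{-q/2}$ over the interval with endpoints $\sigma_a^{-2}$ and $\sigma_b^{-2}$. It equals $\sigma_a^q$ if the endpoints coincide.

**Lemma 5.1.** *We have $x\nabla g(x)=\phi^{1/q-1}s$. With $U=\operatorname{Diag}(u)$, and $\circ$ denoting the entrywise product,*

$$H(x)u=\phi^{1/q-1}\Big[su-(q-1)\frac{\langle s,u\rangle}\phi\,s-(2-q)\operatorname{diag}\big(V(\mu\circ V^\top UV)V^\top\big)\Big]. \tag{5.2}$$

*Furthermore, $H^\circ\preceq H(x)\preceq2H^\circ$, where*

$$H^\circ=\phi^{1/q-1}\big[(q-1)\mathcal L(W')+(2-q)\mathcal L(W)\big]. \tag{5.3}$$

*Proof.* Complete $V$ to an orthonormal basis, and let $U_{ab}$ be the entries of $U$ in this basis. Put $\sigma_a=0$ and $\mu_{ab}=\mu_{ba}=0$ for $a>k$. For small $\tau$,

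$$\Phi(\tau):=g(x+\tau xu)^q=\operatorname{tr}Z(\tau)^{q/2},\qquad Z(\tau)=\Sigma V^\top(I+\tau U)^2V\Sigma\succ0.$$

Let $\psi(w)=w^{q/2}$. The formula for the derivative of a matrix function [3, Chapter V] gives, at $\tau=0$,

$$\Phi'=\operatorname{tr}\psi'(Z)Z',\qquad \Phi''=\operatorname{tr}\psi'(Z)Z''+\sum_{a,b\le k}\frac{\psi'(\sigma_a^2)-\psi'(\sigma_b^2)}{\sigma_a^2-\sigma_b^2}\,(Z'_{ab})^2.$$

Here $Z'_{ab}=2\sigma_a\sigma_bU_{ab}$ and $Z''=2\Sigma V^\top U^2V\Sigma$. Write each divided difference as an average of $\psi''$, and substitute $w\mapsto1/w$. This gives

$$\Phi'(0)=q\langle s,u\rangle,\qquad\Phi''(0)=q\Big(\langle s,u^2\rangle-(2-q)\sum_{a,b}\mu_{ab}U_{ab}^2\Big).$$

Differentiating $\Phi^{1/q}$, we obtain the gradient formula and

$$\frac{\langle u,H(x)u\rangle}{\phi^{1/q-1}}=(q-1)\Big(\langle s,u^2\rangle-\frac{\langle s,u\rangle^2}{\phi}\Big)+(2-q)\Big(\langle s,u^2\rangle-\sum_{a,b}\mu_{ab}U_{ab}^2\Big). \tag{5.4}$$

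Polarization yields (5.2). Since $\sum_js_j=\phi$, the first parenthesis in (5.4) equals $\langle u,\mathcal L(W')u\rangle$. With $\alpha_a=\sigma_a^q$, the second equals

$$\sum_{a,b}\Big(\frac{\alpha_a+\alpha_b}2-\mu_{ab}\Big)U_{ab}^2.$$

Suppose that $\alpha_a$ and $\alpha_b$ are positive and distinct. Substituting $v=w^{q/2}$ shows that $\mu_{ab}$ is the mean of $1/v$ between $1/\alpha_a$ and $1/\alpha_b$, for the density proportional to $v^\gamma$ with $\gamma=2/q-1\in[0,1]$. This mean decreases in $\gamma$, because its derivative is the covariance of $1/v$ and $\log v$. Its values at $\gamma=1$ and $\gamma=-1/2$ give

$$\frac{2\alpha_a\alpha_b}{\alpha_a+\alpha_b}\le\mu_{ab}\le\sqrt{\alpha_a\alpha_b}.$$

Consequently,

$$\tfrac12\big(\sqrt{\alpha_a}-\sqrt{\alpha_b}\big)^2\le\frac{\alpha_a+\alpha_b}2-\mu_{ab}\le\big(\sqrt{\alpha_a}-\sqrt{\alpha_b}\big)^2.$$

These last inequalities also hold when $\alpha_a=\alpha_b$ or $\alpha_a\alpha_b=0$. By (5.1),

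$$\langle u,\mathcal L(W)u\rangle=\tfrac12\sum_{a,b}\big(\sqrt{\alpha_a}-\sqrt{\alpha_b}\big)^2U_{ab}^2,$$

and the comparison follows. ∎

### 5.2. Sparsification from a factorization

Both summands in (5.3) have the form $\mathcal L(BB^\top)$, with a known factor $B$ that has at most $k$ columns. We approximate such Laplacians in time nearly linear in the size of $B$.

We use the following theorem of Kyng and Sachdeva [14]. Let $\hat{\mathcal L}$ be the Laplacian of a connected weighted graph with $e$ edges, and let $\eta\in(0,1/2)$. In expected time $e\log^{O(1)}(e/\eta)$, one can compute a permuted triangular factorization of a matrix $Z$ such that $\frac12\hat{\mathcal L}\preceq Z\preceq\frac32\hat{\mathcal L}$ with probability at least $1-\eta$. Restarting overlong runs at most $O(\log(1/\eta))$ times makes the time bound deterministic.

**Lemma 5.2.** *Let $\tilde Q\in\mathbb R^{m\times m}$ be a Laplacian with $e$ edges plus a positive diagonal matrix. In time $(m+e)\log^{O(1)}((m+e)/\eta)$ one can construct an operator $G$ such that $G$ and $G^\top$ can be applied within the same bound and, with probability at least $1-\eta$,*

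$$\tfrac23\tilde Q^{-1}\preceq G^\top G\preceq2\tilde Q^{-1}.$$

*Proof.* Add one vertex, joined to the others with the weights given by the diagonal matrix. The resulting Laplacian satisfies $\langle b,\tilde Q^{-1}b\rangle=\langle\hat b,\hat{\mathcal L}^\dagger\hat b\rangle$ for $\hat b=(b,-\sum_jb_j)$. Write the factorization as $Z=CYC^\top$, where $C$ is a permuted unit triangular matrix and $Y$ is diagonal. Set $Gb=(Y^\dagger)^{1/2}C^{-1}\hat b$. On the event of success, $\|Gb\|^2=\langle\hat b,Z^\dagger\hat b\rangle$. ∎

We also need two concentration inequalities.

- A matrix with $\ell$ rows and independent $N(0,1/\ell)$ entries preserves the squared norm of a fixed vector within a factor $1\pm\gamma$, for $\gamma\in(0,1)$, except with probability $2e^{-\ell\gamma^2/8}$.
- Let $Y_i$ be independent $m\times m$ matrices with $0\preceq Y_i\preceq\rho I$ and $\sum_i\mathbb EY_i\preceq I$. Then $\|\sum_i(Y_i-\mathbb EY_i)\|\le1/2$, except with probability $2me^{-1/(10\rho)}$. This follows from the matrix Bernstein inequality [27].

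**Lemma 5.3.** *Let $B\in\mathbb R^{m\times k}$ and $W=BB^\top$. Let $E$ be a positive diagonal matrix with $\mathcal L(W)\preceq\omega E$ for a given $\omega\ge2$, and let $\eta\in(0,1/2)$. In time $mk\log^{O(1)}(m\omega/\eta)$ one can compute a Laplacian $\tilde{\mathcal L}$ with $m\log^{O(1)}(m\omega/\eta)$ edges such that, with probability at least $1-\eta$,*

$$\tfrac12(\mathcal L(W)+E)\preceq\tilde{\mathcal L}+E\preceq\tfrac32(\mathcal L(W)+E). \tag{5.5}$$

*Proof.* Put $i_0=\lceil\log_2\omega\rceil$. Each probabilistic estimate below is used with failure probability $\eta'=\eta/(4i_0)$.

*Step 1: sampling pairs.* Suppose that points $\zeta_1,\dots,\zeta_m\in\mathbb R^{\ell_1}$ are given, and set $w_{jl}=W_{jl}^2\|\zeta_j-\zeta_l\|^2$. Place the indices at the leaves of a balanced binary tree of depth $\ell_0=\lceil\log_2m\rceil$, and identify each node with its set $J$ of leaves. Draw $\ell_2\times\ell_1$ matrices $\Omega_1,\dots,\Omega_m$ with independent $N(0,1/\ell_2)$ entries. Define

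$$Y_J(j)=\sum_{l\in J}W_{jl}\,\Omega_l(\zeta_j-\zeta_l)=\sum_{a=1}^kB_{ja}\Big[\Big(\sum_{l\in J}B_{la}\Omega_l\Big)\zeta_j-\sum_{l\in J}B_{la}\Omega_l\zeta_l\Big].$$

The inner sums, for all $J$ and $a$, are computed from the leaves upward in time $O(mk\ell_1\ell_2)$. Each $Y_J(j)$ can then be evaluated in time $O(k\ell_1\ell_2)$.

The vector $Y_J(j)$ is the image under $[\Omega_1\cdots\Omega_m]$ of a vector with squared norm $\sum_{l\in J}w_{jl}$. For a suitable $\ell_2=O((\ell_0+1)^2\log(m/\eta'))$, all these squared norms, of which there are at most $2m^2$, are preserved within a factor $1\pm\gamma$, where $\gamma=1/(4\ell_0+4)$.

Choose $j$ with probability proportional to $\|Y_{\rm root}(j)\|^2$. Then descend to a leaf $l$, choosing each child $J$ with probability proportional to $\|Y_J(j)\|^2$. The probability $\pi_{jl}$ of the outcome is computed along the way. Comparing each choice with the one based on exact norms gives

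$$\pi_{jl}\ge(1-2\gamma)^{\ell_0+1}\frac{w_{jl}}{\sum w}\ge\frac{w_{jl}}{2\sum w}. \tag{5.6}$$

After the preprocessing, each draw costs $k\ell_1\log^{O(1)}(m/\eta')$.

*Step 2: refining a preconditioner.* Let $E'$ be positive diagonal and $Q'=\mathcal L(W)+E'$. Suppose that we know a sparse matrix $\tilde Q$, as in Lemma 5.2, with $\frac12Q'\preceq\tilde Q\preceq3Q'$. Construct its operator $G$. Draw a Gaussian matrix $\Omega$, normalized as above, with $\ell_1=O(\log(m/\eta'))$ rows. Compute all the points $\zeta_j=\Omega Ge_j$ by $\ell_1$ applications of $G^\top$.

The weights $w_{jl}$ are then within absolute constant factors of

$$\tau_{jl}=\tfrac12W_{jl}^2\,\big\langle e_j-e_l,\,Q'^{-1}(e_j-e_l)\big\rangle,\qquad\text{and}\qquad\sum_{j,l}\tau_{jl}=\operatorname{tr}\big(Q'^{-1}\mathcal L(W)\big)\le m.$$

If all the root estimates in Step 1 vanish, then $\mathcal L(W)=0$ and we return zero. Otherwise, (5.6) gives $\pi_{jl}\ge c\,\tau_{jl}/m$ for an absolute constant $c>0$.

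Draw $N$ independent pairs, and give each sampled edge the weight $W_{jl}^2/(2N\pi_{jl})$. The resulting Laplacian $\tilde{\mathcal L}$ has expectation $\mathcal L(W)$. After multiplication by $Q'^{-1/2}$ on both sides, each summand has norm at most $m/(cN)$, and the expectations sum to at most $I$. Thus $N=O(m\log(m/\eta'))$ draws give (5.5) with $E'$ in place of $E$.

*Step 3: decreasing the diagonal.* For $E'=2^{i_0}E$, the choice $\tilde{\mathcal L}=0$ satisfies (5.5). If $\tilde{\mathcal L}$ satisfies (5.5) for $2E'$, then $\tilde Q=\tilde{\mathcal L}+2E'$ meets the requirement of Step 2 for $E'$. After $i_0$ applications of Step 2 we reach $E$. Each application uses four probabilistic estimates, so the total failure probability is at most $\eta$. A run that meets an undefined operation is stopped and counted as a failure. ∎

## 6. Complexity of the nested algorithm

We now assume H2) and take $p=2$. The triangle inequality gives $\sum_jg(e_j)\le\beta$. Hence $\|v\|\le\beta$ for $v\in K$, and $g(x)\le\beta\|x\|$.

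### 6.1. The cost of an admissible proximal point

A *product round* consists of a bounded number of matrix products for each $i$, with one dimension equal to $d_i$ and the other two at most $\min\{n_i,d_i\}$. It costs $O(\mathcal C)$.

**Theorem 6.1.** *Assume H2), and let $y\in\mathbb R^d$ and $\lambda,\varepsilon>0$. Define $\Lambda$ by (1.2). In the model of Section 1.1, a randomized algorithm returns $z\approx_\varepsilon\operatorname{prox}_{\lambda g}(y)$ using $O(\Lambda)$ SVD rounds and, in expectation, $O(\Lambda^2)$ product rounds and $S\Lambda^{O(1)}$ further operations. The output is always admissible, and all constants are absolute.*

*Proof.* Set

$$\nu=\min\Big\{\varepsilon,\frac{\varepsilon^2}{4\lambda\beta}\Big\},\quad\hat y=|y|+\nu,\quad\Delta=\|\hat y\|^2+\lambda g(\hat y),\quad\theta=\min\Big\{\frac18,\Big(\frac{\varepsilon^2}{56\Delta}\Big)^2\Big\}.$$

Run (4.4) on $\hat y$ for $\lceil4\log_2(1/\theta)\rceil$ steps. By Theorem 4.4, the last point $x$ satisfies $\hat y-x\in\lambda K$ and $\Gamma_{\hat y}(x)\le\varepsilon^2/4$. Lemma 2.1 converts it into a point satisfying (2.1).

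Since $d\le S$ and $\chi\le(\|y\|+\nu+\lambda\beta)/\nu$, both $\log(1/\theta)$ and $\log\chi$ are $O(\Lambda)$. It remains to implement one step.

One SVD round at the current point $x$ provides the data of Lemma 5.1 for every term. In particular, it gives $\nabla g(x)$, $\kappa$ and $D$. We have $H(x)=\sum_iP_i^\top H_iP_i$, where $H_i$ is the scaled Hessian of the $i$-th term at $P_ix$. By (5.2), multiplication by $Q$ takes one product round and $O(S)$ other operations. Moreover,

$$Q^\circ\preceq Q\preceq2Q^\circ,\qquad Q^\circ:=\lambda\sum_iP_i^\top H_i^\circ P_i+\operatorname{Diag}(D).$$

In Lemma 5.1, the diagonals of $\mathcal L(W)$ and $\mathcal L(W')$ are bounded by $s$. Thus each of the two Laplacians that form $\lambda H_i^\circ$ has diagonal at most $\lambda P_i(x\nabla g(x))$. By Lemma 4.1(ii),

$$\lambda x\nabla g(x)\le xh\le\kappa\le D/\theta.$$

A Laplacian is bounded by twice its diagonal part. We may therefore apply Lemma 5.3 to each of these $2r$ Laplacians, with

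$$E=\frac{\operatorname{Diag}(P_iD)}{2S},\qquad\omega=\frac{4S}\theta,\qquad\eta=\frac1{8S}.$$

This costs $S\Lambda^{O(1)}$ operations in total. The $2r$ matrices $P_i^\top EP_i$ sum to at most $\operatorname{Diag}(D)$, and each $P_i^\top\tilde{\mathcal L}P_i$ is a Laplacian. Let $\tilde Q$ be the sum of these Laplacians and $\operatorname{Diag}(D)$. Summing (5.5) gives

$$\tfrac14Q\preceq\tfrac12Q^\circ\preceq\tilde Q\preceq\tfrac32Q^\circ\preceq\tfrac32Q.$$

Apply Lemma 5.2 to $\tilde Q$, with the same $\eta$. With overall probability at least $1-(2r+1)\eta\ge1/2$, we obtain

$$\tfrac49Q^{-1}\preceq G^\top G\preceq8Q^{-1}.$$

In that event, the iteration

$$u\leftarrow u+\tfrac18G^\top G\big(x^2+(\theta+\theta^2/2)\kappa-Qu\big)$$

contracts the error in the $Q$-norm by $17/18$. Starting from zero, it reaches (4.5) in $O(\Lambda)$ iterations.

We then check the test in (4.4). If it fails, we repeat the sampling and the solve with fresh randomness, keeping the SVDs. The expected number of attempts is at most two. Only vectors that pass the test are used, so the output is always correct. ∎

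**Remark 3.** When $d$ is moderate, one can form $Q^\circ$ and factor it directly. This gives a deterministic algorithm with the same numbers of rounds, at an additional cost of $O(d^3+\sum_id_i^2\min\{n_i,d_i\})$ per Newton step.

### 6.2. Global complexity

The rate in the next theorem is that of [29]. We include its short proof because the cost estimate also needs a bound on the iterates.

**Theorem 6.2.** *Assume H1) and H2), and suppose that $F$ has a minimizer $x_*$. Fix $\varepsilon_0>0$. Run (1.1) with $\varepsilon_k=\varepsilon_0/(k+1)^2$, computing the proximal points by Theorem 6.1. Put $R^2=\|x_0-x_*\|^2+2\varepsilon_0^2$. Then, for every $k\ge1$,*

$$F(x_k)-F(x_*)\le\frac{2LR^2}{(k+1)^2}.$$

*Computing $x_k$ takes $k$ gradients of $f$ and $O(k\Lambda_k)$ SVD rounds. Apart from the gradients, the expected total cost is $k\,\mathcal C\Lambda_k^{O(1)}$, where*

$$\Lambda_k=\log\Big(2+S+k+\frac{\|x_0\|+R+\beta/L}{\varepsilon_0}\Big).$$

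*Proof.* The vector $L(y_k-x_{k+1})-\nabla f(y_k)$ is an $L\varepsilon_k^2/2$-subgradient of $g$ at $x_{k+1}$. Convexity of $f$ and the descent lemma then give, for every $x$,

$$F(x_{k+1})\le F(x)+\frac L2\big(\|x-y_k\|^2-\|x-x_{k+1}\|^2+\varepsilon_k^2\big). \tag{6.1}$$

Let $w_k=\tau_ky_k-(\tau_k-1)x_k$. By (1.1), $w_0=x_0$ and $w_{k+1}=\tau_kx_{k+1}-(\tau_k-1)x_k$. Write $\delta_k=F(x_k)-F(x_*)$, and apply (6.1) at $x=(1-1/\tau_k)x_k+x_*/\tau_k$. This yields

$$\tau_k^2\delta_{k+1}+\frac L2\|w_{k+1}-x_*\|^2\le(\tau_k^2-\tau_k)\delta_k+\frac L2\|w_k-x_*\|^2+\frac L2\tau_k^2\varepsilon_k^2.$$

We have $\tau_0=1$, $\tau_k^2-\tau_k=\tau_{k-1}^2$ and $(k+2)/2\le\tau_k\le k+1$. In particular, $\sum_k\tau_k^2\varepsilon_k^2\le2\varepsilon_0^2$. Summation proves the rate, and also $\|w_k-x_*\|\le R$.

The points $x_k$ and $y_k$ are convex combinations of $w_0,\dots,w_k$, so $\|y_k-x_*\|\le R$. Since $-\nabla f(x_*)\in K$,

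$$\|y_k-\lambda\nabla f(y_k)\|\le\|x_*\|+\beta/L+2R\le\|x_0\|+3R+\beta/L.$$

Thus $\Lambda=O(\Lambda_k)$ in each of the first $k$ calls to Theorem 6.1. ∎

### 6.3. The dual norm

Duality gaps for (P), and the smallest regularization weight for which zero is a solution, are expressed through the dual norm $g^\circ(y)=\max_{x\ne0}\langle x,y\rangle/g(x)$. Let $\beta_0$ be the smallest Euclidean norm of a column of the $A_i$.

**Corollary 6.3.** *Assume H2), and let $y\ne0$ and $\delta\in(0,1)$. In the same model, at expected cost $\mathcal C\log^{O(1)}(2+S+\beta/(\beta_0\delta))$, one can find $x\ne0$ such that*

$$\frac{\langle x,y\rangle}{g(x)}\ge\frac{g^\circ(y)}{(1+\delta)^2}.$$

*Proof.* Schatten norms with $q\le2$ dominate the Frobenius norm, so $g(x)\ge\beta_0\|x\|$. Hence $g^\circ(y)\in[\|y\|/\beta,\|y\|/\beta_0]$, and $x=y$ certifies the lower endpoint.

For $\lambda$ in this interval, compute $z\approx_\varepsilon\operatorname{prox}_{\lambda g}(y)$ with $\varepsilon=\delta\lambda\beta_0$. If $\|z\|\le\varepsilon$, then

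$$g^\circ(y)\le g^\circ(y-z)+g^\circ(z)\le(1+\delta)\lambda.$$

Otherwise, $\langle z,y\rangle=\|z\|^2+\lambda g(z)-\Gamma_y(z)>\lambda g(z)$, so $z$ certifies the lower bound $\lambda$.

Bisect on $\lambda$ until the ratio of the endpoints is at most $1+\delta$, and return the last certificate. This takes $O(\log(2+\beta/(\beta_0\delta)))$ calls to Theorem 6.1. In each of them, $(\|y\|+\lambda\beta)/\varepsilon\le2\beta/(\beta_0\delta)$. ∎
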